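# Shrinking Graphs with Tree Transport: Sharp Thresholds for Size Generalization of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often trained on small graphs and deployed on large ones. We determine how large the training graphs must be for graph-level labels to fix a Lipschitz GNN, up to error $\varepsilon$, on graphs of every size. For $L\ge2$ layers of sum aggregation, maximum degree $D\ge3$ and $p$-dimensional features, the answer is $\Theta(\varepsilon^{-\kappa})$ nodes, where $\kappa=2p\sum_{l<L}(D-1)^l$. For mean aggregation, with no restriction on degrees or feature dimension, it is $\Theta(\varepsilon^{-3(L+1)})$. Both rates are attained by procedures that shrink a graph without seeing the network. The first rewires a sample of nodes by optimal transport between computation trees. In contrast, if a sum network also receives triangle counts, the required size has no computable upper bound, already for one layer, scalar features and degree 13.

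## 1 Introduction

Labels for large graphs are expensive, so graph learning often depends on extrapolation in size. Yehudai et al. [3] show that this extrapolation can fail, and Morris et al. [2, Challenge III.4] pose the problem of understanding when it is possible. We study a basic quantitative form of that problem. Suppose a model agrees with the target on *all* graphs with at most $N$ nodes. How large must $N$ be to force approximate agreement on all graphs?

With node-level labels and bounded degrees, neighborhoods of radius $L$ suffice. Graph-level labels are harder. Sampling an induced subgraph of a sparse graph destroys almost all edges. Cutting out a neighborhood may leave most nodes on the boundary, where they compute the wrong states. A useful small graph has to give nearly all of its nodes realistic surroundings at once.

Our starting point is the Tree Mover's Distance of Chuang and Jegelka [1]. They compare computation trees by recursive optimal transport and show that message passing is Lipschitz in the resulting distance. We use this idea to *construct* graphs: a transport plan between computation trees becomes the edge set of a small graph, and its cost bounds the error of every network.

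We obtain three results:

- For sum aggregation on bounded-degree graphs, the required size is $\Theta(\varepsilon^{-\kappa})$. The exponent $\kappa$ is the dimension of the space of computation trees around an edge, and it grows exponentially with depth.
- For mean aggregation on arbitrary graphs, the required size is $\Theta(\varepsilon^{-3(L+1)})$. The exponent grows only linearly with depth.
- With triangle counts as additional features, the required size is finite but has no computable upper bound.

## 2 Related Works

**Size Generalization and Graph Limits.** Transferability results compare graphs that discretize a common limit object [4, 5]. Hierarchical transport metrics and compact spaces of graphs give stability, approximation and generalization guarantees [1, 6, 7, 8]. Related tools have been applied to learning algorithms and to combinatorial optimization [9, 10]. To our knowledge, these works do not determine the necessary size of training graphs. Our threshold is an approximate, graph version of the length complexity of Chen, Ma and Li [11].

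**Small Graphs with Prescribed Local Statistics.** Alon observed, by compactness, that the neighborhood statistics of any bounded-degree graph can be approximated by a graph of bounded size [12, Chapter 19]. The closest quantitative result is due to Fichtenberger, Peng and Sohler [13]. They rewire high-girth graphs and obtain a bound in terms of the number of neighborhood types. Pairing half-edges with *equal* tree types also underlies the configuration model of Bordenave and Caputo [14]. We pair *nearby* types and prove that the resulting rate is optimal. Quantizing features and counting radius-$L$ types would give an exponent larger by a factor of about $D/2$.

Lyons, Terlov and Vidnyánszky [15] deduce from the refutation of the Aldous–Lyons conjecture [16, 17] that Alon's bound is not computable as a function of accuracy and radius. Theorem 12 rests on the same undecidability theorem, but keeps the radius fixed and reveals only triangle counts.

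**Neighbor Sampling.** Sampled computation trees approximate mean aggregation [18, 19]. They provide an estimator, but not an undirected graph on which the unmodified network has the right output. We determine the cost of that additional requirement.

## 3 Background on Message Passing and Tree Distances

Graphs are finite, nonempty, simple and undirected. Node features $x_v$ lie in the Euclidean unit ball of $\mathbb R^p$. We write $\mathcal G_D$ for the graphs of maximum degree at most $D$.

**Definition 1 (Unit Networks).** An $L$-layer network sets $z_v^0=x_v$ and computes
$$
z_v^l=\phi_l\Big(z_v^{l-1},\ \operatorname*{Agg}_{u\sim v}\psi_l(z_v^{l-1},z_u^{l-1})\Big),
\qquad
h(G)=\phi_{L+1}\Big(\frac1{|V|}\sum_v z_v^L\Big)\in\mathbb R .
$$
In a *sum network* Agg is the sum, and in a *mean network* it is the average. Empty aggregates are zero. The network is a *unit network* if all its maps are 1-Lipschitz in each argument and take values in Euclidean unit balls. Their dimensions are arbitrary.

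Any network with bounded Lipschitz maps is a constant multiple of a unit network (Appendix A.1), so this normalization affects only constants.

**Definition 2 (Size Threshold).** Fix a class of networks and a class of graphs. The threshold $N(\varepsilon)$ is the least $N$ with the following property: any two networks that agree on all graphs in the class with at most $N$ nodes differ by at most $\varepsilon$ on every graph in the class.

We write $N_{\rm sum}$ for unit sum networks on $\mathcal G_D$, with $p$ fixed. We write $N_{\rm mean}$ for unit mean networks on all graphs, taking the supremum over $p$. Constants $c,C>0$ depend only on $D,L,p$ for sum networks, and only on $L$ for mean networks.

For multisets of equal size, $\mathrm{OT}_d$ is the minimum total cost of a bijection between them under the cost $d$. We use the following variant of the tree distance in [1].

**Definition 3 (Tree Distance).** For nodes $v,w$ of graphs in $\mathcal G_D$, let $\mathrm{TD}_0(v,w)=\|x_v-x_w\|$ and
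$$
\mathrm{TD}_l(v,w)=\min\big\{2,\ \mathrm{TD}_{l-1}(v,w)+\mathrm{OT}_{\mathrm{TD}_{l-1}}(\mathcal N(v),\mathcal N(w))\big\}.
$$
Both neighbor lists are padded to length $D$ with blanks. A blank has distance 0 from a blank and distance 1 from a node.

**Lemma 4 (Stability, after [1]).** Every unit sum network satisfies $\|z_v^l-z_w^l\|\le(D+1)^l\,\mathrm{TD}_l(v,w)$.

## 4 Sum Aggregation: Shrinking Graphs by Optimal Transport

Throughout this section $D\ge3$, $L\ge2$, and
$$\kappa=2p\sum_{l=0}^{L-1}(D-1)^l .$$

### 4.1 From a Transport Plan to a Graph

A sampled node needs a substitute for each of its old neighbors. Since edges are undirected, each substitution must be acceptable to both endpoints. This suggests the following cost between directed edges:
$$d\big((v,u),(v',u')\big)=\mathrm{TD}_{L-1}(v,v')+\mathrm{TD}_{L-1}(u,u').$$

**Definition 5 (Transport Shrinking).** Given $G\in\mathcal G_D$ and $k\ge1$, construct $H$ as follows.

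1. Sample nodes $v_1,\dots,v_k$ independently and uniformly. Create a left copy and a right copy of each, with the same feature.
2. Form the multisets $A=\{(v_i,u):u\sim v_i\}$ and $A'=\{(u',v_j):u'\sim v_j\}$. Compute a bijection attaining $\mathrm{OT}_d(A,A')$.
3. Whenever $(v_i,u)$ is matched to $(u',v_j)$, join left node $i$ to right node $j$.
4. Replace each node $i$ by copies $(i,a)$, $a\in\mathbb Z_D$. Replace the $r$-th parallel edge between left node $i$ and right node $j$ by the edges $(i,a)(j,a+r)$.

The last step makes the graph simple and changes no network output.

**Theorem 6 (Shrinking for Sum Aggregation).** The graph $H$ lies in $\mathcal G_D$ and has $2Dk$ nodes. Every unit sum network satisfies
$$\mathbb E\,|h(G)-h(H)|\le Ck^{-1/\kappa}.$$

The multisets $A$ and $A'$ have the same expectation because $G$ is undirected. Their transport cost is therefore a sampling error in a space of dimension $\kappa$.

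### 4.2 Optimality

**Theorem 7 (Lower Bound for Sum Aggregation).** For every sufficiently small $\varepsilon$, there is a unit sum network that exceeds $\varepsilon$ on some $D$-regular graph and vanishes on every graph with at most $c\varepsilon^{-\kappa}$ nodes, whatever its degrees. The width of this network depends only on $D,L,p$.

The large graph is an expander in which almost every edge is identified by its computation trees. The network rewards nodes that look like nodes of this expander. A graph with high reward approximately covers the expander, and so cannot be much smaller.

## 5 Mean Aggregation on Arbitrary Graphs

Averaging permits a different construction. An undirected edge behaves almost like a directed one if, at one endpoint, it belongs to a small minority of the incident edges.

**Definition 8 (Layered Shrinking).** Given a graph $G$ and an integer $q\ge1$, sample a forest with levels $0,\dots,L$. Its $q^2$ roots are independent uniform nodes of $G$. Each forest node at a level less than $L$ receives $q^2$ independent uniform neighbors as children, unless it is isolated in $G$.

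The *blow-up* $H$ replaces each forest node at level $t$ by $n_t$ copies with the same feature, where
$$n_0=q^{3L+1},\qquad n_t=q^{3L-2t}\quad(t\ge1).$$
Put $f_0=1$ and $f_t=q^{t+1}$ for $t\ge1$. For each parent at level $t$ and each of its children, split the copies of the child into groups of size $f_t$. Split the copies of the parent equally into the same number of groups, and join corresponding groups completely.

**Theorem 9 (Shrinking for Mean Aggregation).** The graph $H$ has at most $(L+1)q^{3L+3}$ nodes. Every unit mean network satisfies
$$\mathbb E\,|h(G)-h(H)|\le 3^{L+1}/q .$$

Each level costs a factor $q^2$ for sampling and a factor $q$ for suppressing backward messages. A network can force both costs simultaneously.

**Theorem 10 (Lower Bound for Mean Aggregation).** Let $L\ge2$. For every sufficiently small $\varepsilon$, there is a unit mean network with $p=O(L\log(1/\varepsilon))$ that exceeds $\varepsilon$ on some graph and vanishes on every graph with at most $c\varepsilon^{-3(L+1)}$ nodes. With $p=1$ and width two, the same holds with $c\varepsilon^{-(L+1)}$ nodes.

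## 6 Size Generalization and Expressive Power

**Corollary 11 (Sharp Thresholds).** For $L\ge2$ and $D\ge3$, as $\varepsilon\to0$,
$$
N_{\rm sum}(\varepsilon)=\Theta(\varepsilon^{-\kappa}),
\qquad
N_{\rm mean}(\varepsilon)=\Theta(\varepsilon^{-3(L+1)}).
$$
Moreover, in either setting, shrinking turns any distribution $\mu$ on graphs into a distribution $\mu'$ on graphs of the stated order of size such that all models $h$ and targets $h^*$ in the class satisfy
$$\big|\,\mathbb E_\mu|h-h^*|-\mathbb E_{\mu'}|h-h^*|\,\big|\le\varepsilon .$$

For five layers, degree four and scalar features, the exponent for sum aggregation is 242. The exponent for mean aggregation is 18. The lower bounds apply to every learner, since labels of smaller graphs cannot distinguish the hard network from zero.

Both shrinking procedures are free to destroy cycles, because computation trees do not record them. A common way to increase expressive power is to supply cycle counts as features [20]. Let $t_v$ be the number of triangles containing $v$. Let $N_\triangle$ be the threshold for unit sum networks on $\mathcal G_D$ initialized with $z_v^0=\frac12(x_v,t_v/D^2)$.

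**Theorem 12 (Triangle Counts).** Fix $L\ge1$, $p\ge1$ and $D\ge13$. Then $N_\triangle(\varepsilon)$ is finite for every $\varepsilon>0$, but no computable $F:\mathbb N\to\mathbb N$ satisfies $N_\triangle(1/k)\le F(k)$ for all $k\ge1$.

## 7 Conclusion

The size of training graphs needed for worst-case extrapolation depends sharply on the architecture. Its exponent is linear in depth for mean aggregation and exponential in depth for sum aggregation, and triangle counts remove every computable bound. Restricted graph families may admit much smaller thresholds. For mean aggregation with a *fixed* feature dimension, our results place the exponent between $L+1$ and $3(L+1)$, and its exact value remains open.

## A Proof

### A.1 Preliminaries

**Rescaling.** Suppose the norms and Lipschitz constants of all maps of $h$ are at most $1/\tau$, where $\tau\le1$. Multiply the layer-$l$ states by $\tau^{2l}$, the layer-$l$ messages by $\tau^{2l-1}$, and the output by $\tau^{2L+1}$. Let each map undo the scaling of its arguments. Each map's output is scaled by at least one more factor of $\tau$ than its arguments. Hence $\tau^{2L+1}h$ is a unit network. A map specified only on a closed convex set is extended by first projecting onto that set.

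**Sampling.** If $X_1,\dots,X_k$ are i.i.d. in a Euclidean unit ball, then computing the variance gives
$$\mathbb E\Big\|\frac1k\sum_iX_i-\mathbb EX_1\Big\|\le k^{-1/2}.\tag{1}$$

**Proof of Lemma 4.** We use induction on $l$. The claim is immediate if $l=0$ or $\mathrm{TD}_l(v,w)=2$. Otherwise, compare the two sums of messages through an optimal bijection. A pair of nodes $u,u'$ contributes at most
$$\|z_v^{l-1}-z_w^{l-1}\|+\|z_u^{l-1}-z_{u'}^{l-1}\|,$$
and a node paired with a blank contributes at most 1. Therefore
$$\|z_v^l-z_w^l\|\le(D+1)^l\,\mathrm{TD}_{l-1}(v,w)+(D+1)^{l-1}\,\mathrm{OT}_{\mathrm{TD}_{l-1}}(\mathcal N(v),\mathcal N(w)),$$
which proves the claim. ∎

### A.2 Proof of Theorem 6

Write $\Lambda=\mathrm{OT}_d(A,A')$.

**The transport cost bounds the error.** Consider the multigraph after step 3 of Definition 5. Each node has the degree of its original in $G$. Let $E_l$ be the sum, over all $2k$ nodes, of the distance between the node's layer-$l$ state and that of its original. Then $E_0=0$.

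Suppose $(v_i,u)$ is matched to $(u',v_j)$. At left node $i$, the new neighbor, a copy of $v_j$, replaces $u$. At right node $j$, a copy of $v_i$ replaces $u'$. Lemma 4 and the monotonicity of $\mathrm{TD}_l$ in $l$ give, for states in $G$ and $1\le l\le L$,
$$\|z_u^{l-1}-z_{v_j}^{l-1}\|+\|z_{v_i}^{l-1}-z_{u'}^{l-1}\|\le(D+1)^L\,d\big((v_i,u),(u',v_j)\big).$$
The previous error of a node enters its own update at most $D+1$ times, and the updates of its neighbors at most $D$ times in total. Thus
$$E_l\le(2D+1)E_{l-1}+(D+1)^L\Lambda,$$
and $E_L\le C\Lambda$. Applying (1) to the states $z^L_{v_i}$ yields
$$\mathbb E|h(G)-h(H)|\le C\,\mathbb E\Lambda/k+k^{-1/2}.\tag{2}$$

**The transport cost is small.** We use the multiscale matching argument of Dudley [21].

For a directed edge of $G$, its *edge tree* is the part of the universal cover within distance $L-1$ of either endpoint of a lift of that edge. Fix an ordering of the children in each edge tree. There are at most $C$ ordered shapes. Each has at most $\kappa/p$ nodes, and so at most $\kappa$ feature coordinates.

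For $j\ge1$, let $\mathcal P_j$ partition the directed edges by shape and by the dyadic cube of side $2^{-j}$ containing their feature vector. Let $\mathcal P_0$ be the trivial partition. These partitions are nested, and $|\mathcal P_j|\le C2^{j\kappa}$.

Each cell of $\mathcal P_j$ has $d$-diameter at most $C2^{-j}$. For $j=0$ this holds because $d\le4$. For $j\ge1$, take two edge trees in one cell and match corresponding neighbors. Induction on $l$ gives $\mathrm{TD}_l\le(D+1)^l\sqrt p\,2^{-j}$ for corresponding nodes within distance $L-1-l$ of the central edge.

For a cell $P$, let $A(P)$ and $A'(P)$ count the elements of the two multisets in $P$. Both have expectation $k|P|/|V(G)|$. Each is a sum of $k$ independent variables in $[0,D]$, so its variance is at most $D$ times its mean. By Cauchy–Schwarz,
$$\sum_{P\in\mathcal P_j}\mathbb E|A(P)-A'(P)|\le2D\sqrt{k|\mathcal P_j|}.$$

Match as many elements as possible within the cells of $\mathcal P_J$, then within those of $\mathcal P_{J-1}$, and so on. After level $j$, exactly $\sum_{P\in\mathcal P_j}|A(P)-A'(P)|$ elements remain. Hence
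$$\mathbb E\Lambda\le Ck2^{-J}+C\sqrt k\sum_{j=1}^J2^{j(\kappa/2-1)}.$$
Since $\kappa>2$, choosing $2^J$ within a factor two of $k^{1/\kappa}$ gives $\mathbb E\Lambda\le Ck^{1-1/\kappa}$. Now apply (2). ∎

### A.3 Proof of Theorem 7

**An expander with random features.** A lift of the complete graph $K_{D+1}$ has $D+1$ equal parts, with a perfect matching between every two parts. We call the index $r\in\{0,\dots,D\}$ of a node's part its *role*.

Amit and Linial [22] prove that random lifts of a fixed connected graph with more edges than nodes have, with high probability, edge expansion bounded below by a positive constant. Also, the expected number of cycles of any fixed length is bounded. Thus there is $\xi=\xi(D)>0$ such that, for every large multiple $M$ of $D+1$, some $M$-node lift $B$ has two properties:

- Every set $S$ of at most $M/2$ nodes has at least $\xi|S|$ outgoing edges.
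- For all but $o(M)$ edges, the edge tree maps injectively into $B$.

Define $\delta>0$ by $1-2\delta=(1+\xi/D)^{-1}$. For a large integer $m$, put
$$\sigma=\frac1{8D\sqrt p\,m},\qquad \gamma=\frac\sigma3,\qquad c_r=\frac r{2D}e_1,\qquad \Gamma=\{0,\sigma,\dots,(m-1)\sigma\}^p .$$
Give each node of role $r$ an independent uniform feature from $c_r+\Gamma$.

**Collecting computation trees.** Let $\omega(x)$ be the distance from $x$ to $\bigcup_r(c_r+\Gamma)$. Let $\chi_r$ be a $12D$-Lipschitz function with values in $[0,1]$ that equals 1 within distance $1/(6D)$ of $c_r$ and 0 beyond distance $1/(4D)$. On any graph, set $y_w^0=x_w$ and
$$
y_w^l=\operatorname{clip}\Big(y_w^{l-1},\ \sum_{u\sim w}\omega(x_u),\ \Big(\sum_{u\sim w}\chi_r(x_u)\,(1,y_u^{l-1})\Big)_{r=0}^D\Big).
$$
Here clip truncates each coordinate to $[-2,2]$. The feature $x_u$ is the first block of $y_u^{l-1}$, so these are sum layers. Their dimensions, norms and Lipschitz constants are bounded independently of $m$.

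Write $\bar y_v^l$ for the states on $B$. They list the features at the ends of all walks of length at most $l$ from $v$, indexed by roles. Their coordinates lie in $[0,1]$, and two such states are either equal or at distance at least $\sigma$.

We need the following decoding property.

> (∗) If $l\ge1$ and $\|y_w^l-\bar y_v^l\|<\gamma$, then $\|y_w^{l-1}-\bar y_v^{l-1}\|<\gamma$. Moreover, there is a bijection $w'\mapsto u$ from the neighbors of $w$ to those of $v$ such that $\|y_{w'}^{l-1}-\bar y_u^{l-1}\|<\gamma$.

Indeed, the hypothesis implies that no coordinate of $y^l_w$ was clipped. Every neighbor $w'$ then has $\omega(x_{w'})<\gamma\le1/(24D)$. So exactly one $\chi_r(x_{w'})$ is 1 and the others are 0. The role counts are therefore integers, and they must equal those of $v$. Each nonempty role slot then contains the state of a single neighbor, which proves (∗).

**Most edges have unique addresses.** The *address* of a directed edge $(v,u)$ of $B$ is $(\bar y_v^{L-1},\bar y_u^{L-1})$. Fix an edge whose edge tree maps injectively, and compare it with another directed edge.

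- If the images of their edge trees are disjoint, their addresses agree with probability at most $m^{-\kappa}$.
- There are at most $C$ other cases. If the tails coincide, the heads have different roles, so the addresses differ. Otherwise the tail features agree with probability at most $m^{-p}$.

The expected number of directed edges with a non-unique address is thus at most
$$o(M)+DM\big(DMm^{-\kappa}+Cm^{-p}\big).$$
Take $M=(D+1)\lfloor cm^\kappa\rfloor$ with $c$ small. For large $m$, this expectation is at most $\delta M$. Fix features for which the count is at most $\delta M$. Let $U$ be the set of nodes all of whose outgoing edges have unique addresses. Then $|U|\ge(1-\delta)M$.

**The network.** Use the states $y^l$ in the first $L-1$ layers, and define
$$
z_w^L=\Big(\gamma-\min_{v\in U}\|y_w^L-\bar y_v^L\|\Big)_+,
\qquad
h=\Big(\frac1{|V|}\sum_wz_w^L-(1-2\delta)\gamma\Big)_+ .
$$
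Then $h(B)\ge\delta\gamma$.

Let $H$ be any graph with at most $M/2$ nodes, and let $P=\{w:z_w^L>0\}$. For $w\in P$, choose $a(w)\in U$ with $\|y_w^L-\bar y_{a(w)}^L\|<\gamma$. Applying (∗) at layers $L$ and $L-1$ shows that $w$ and all its neighbors have degree $D$.

Suppose $w,w'\in P$ are adjacent, with $a(w)=v$ and $a(w')=v'$. By (∗), $w'$ corresponds to a neighbor $u$ of $v$, and $w$ corresponds to a neighbor $u'$ of $v'$. Since $2\gamma<\sigma$, the edges $(v,u)$ and $(u',v')$ have the same address. Uniqueness gives $v'=u$. Hence $a$ maps edges of $H[P]$ to edges of $B$, and the edges between any two fibers of $a$ form a matching.

Put $f(v)=|a^{-1}(v)|$. The number of edges leaving $P$ is at least
$$
\sum_{vu\in E(B)}\big(f(v)+f(u)-2\min\{f(v),f(u)\}\big)=\sum_{vu\in E(B)}|f(v)-f(u)|\ge\xi|P| .
$$
The inequality applies expansion to each set $\{f\ge j\}$, $j\ge1$, which has at most $M/2$ nodes. At least $\xi|P|/D$ nodes therefore lie outside $P$. It follows that $|P|\le(1-2\delta)|V(H)|$, and so $h(H)=0$.

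After rescaling, we have a unit network that is at least $c/m$ on $B$ and vanishes on all graphs with at most $M/2$ nodes. Choose $m$ proportional to $1/\varepsilon$. ∎

### A.4 Proof of Theorem 9

All counts in Definition 8 are powers of $q$, and $f_t\le n_{t+1}\le n_t$ for $t<L$. So the groups exist. Level 0 of $H$ has $q^{3L+3}$ nodes, and every other level has at most $q^{3L+2}$.

A copy at level $1\le t<L$ has $q^{t+2}$ neighbors at level $t-1$ and $q^{t+3}$ at level $t+1$. Thus backward neighbors make up at most a $1/q$ fraction. Forward neighbors are divided equally among the $q^2$ children. By induction on the layer, all copies of a forest node have the same state.

Let $e_l$ be the largest expected distance between the layer-$l$ state of a forest position in $H$ and that of its original in $G$, over positions at levels at most $L-l$. Absent positions contribute zero, and isolated roots have no error. We have $e_0=0$.

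Consider the aggregate at such a position for $l\ge1$. Removing backward messages changes it by at most $2/q$. Replacing the states of the node and its children by those of their originals changes it by at most $2e_{l-1}$ in expectation. The remaining sampling error is at most $1/q$, by (1) conditionally on the node's original. Including the first argument of $\phi_l$, we get
$$e_l\le3e_{l-1}+3/q,\qquad\text{so}\qquad e_L\le3^{L+1}/(2q).$$

In the readout, the levels other than 0 contribute an error of at most $2L/q$, and sampling the roots contributes at most $1/q$. The total is at most $3^{L+1}/q$. ∎

### A.5 Proof of Theorem 10

Let $q\ge4(L+2)$, $\gamma=1/q$ and $\eta=(L+2)/q\le1/4$. A *type* $\alpha$ is a node of the complete forest with $q^2$ roots, branching $q^2$ and levels $0,\dots,L$. Choose unit vectors $e_\alpha$ at pairwise distances greater than $4/3$. Normalized random sign vectors show that dimension $O(L\log q)$ suffices. Let $B$ be the blow-up of this forest from Definition 8, with features $e_\alpha$.

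**The network.** A node of any graph *has type* $\alpha$ if $\|x-e_\alpha\|<1/2$. Define
$$\chi_\alpha^-(x)=(1-2\|x-e_\alpha\|)_+,\qquad \chi^+_\alpha(x)=\min\{1,(4-6\|x-e_\alpha\|)_+\}.$$
These functions bound the indicator of type $\alpha$ from below and above. Put $\chi^+=(\chi_\alpha^+)_\alpha$ and
$$
\lambda_t(x)=\sum_{\alpha\text{ at level }t}\chi_\alpha^-(x),
\qquad
\operatorname{ch}(x,x')=\sum_\alpha\ \sum_{\beta\text{ child of }\alpha}\chi_\alpha^-(x)\chi_\beta^-(x').
$$
Functions for distinct types have disjoint supports. Hence all these maps have norms and Lipschitz constants bounded by an absolute constant. The same holds for
$$\Phi(a,V,s)=\big(\min\{\gamma,\ a-1+\eta,\ \eta-\|V\|,\ 4s-2\gamma\}\big)_+ .$$

Each node keeps its feature and a score. Set $s_v^0=\gamma\lambda_L(x_v)$ and
$$
s_v^l=\min\Big\{\gamma\lambda_{L-l}(x_v),\ \Phi\Big(\operatorname*{mean}_{u\sim v}\big(\operatorname{ch}(x_v,x_u),\chi^+(x_u),s_u^{l-1}\big)\Big)\Big\}.
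$$
The last layer outputs $(\lambda_0(x_v),\chi^+(x_v),s_v^L)$, and the readout is $\Phi$.

On $B$, induction shows that nodes at level $L-l$ have $s^l=\gamma$. Indeed, at each such step with $l\ge1$, and at the readout, the arguments of $\Phi$ satisfy
$$a\ge1-L/q,\qquad \|V\|\le(L+1)/q,\qquad s\ge3\gamma/4 .$$
Thus $h(B)=1/q$.

**Structure of an accepted graph.** Let $H$ have $n$ nodes and $h(H)>0$. Call a node *good at level $t$* if its score $s^{L-t}$ is positive. Such a node has a type $\alpha$ at level $t$. If $t<L$, then:

1. at least a $1-\eta$ fraction of its neighbors have types that are children of $\alpha$;
2. the vector of type frequencies among its neighbors has norm at most $\eta$;
3. at least half of its neighbors are good at level $t+1$.

By Cauchy–Schwarz, properties 1 and 2 force its degree to be at least $1/(4\eta^2)$.

Similarly, the readout shows that at least $(1-\eta)n$ nodes have types at level 0, that the vector of type frequencies in $H$ has norm at most $\eta$, and that at least $n/2$ nodes are good at level 0.

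We use the following selection fact. If $\pi_i,m_i\ge0$ satisfy $\sum\pi_i\ge1/4$, $\|\pi\|\le\eta$ and $\sum m_i\le m$, then some $i$ has
$$\pi_i>0\quad\text{and}\quad m_i^2\le64\eta^2m^2\pi_i.\tag{3}$$
To see this, Hölder's inequality gives $\sum\sqrt{\pi_i}\ge(\sum\pi_i)^{3/2}/\|\pi\|\ge1/(8\eta)$. If (3) failed for every $i$, then $\sum m_i>8\eta m\sum\sqrt{\pi_i}\ge m$, a contradiction.

**Counting nodes.** Let $S_\alpha$ be the set of good nodes of type $\alpha$, and let $\operatorname{vol}(\alpha)$ be the sum of their degrees. Let $m(\alpha)$ count the nodes whose type lies in the subtree rooted at $\alpha$ and has level at least 1. When the volume is positive, set
$$\Psi(\alpha)=m(\alpha)^2/\operatorname{vol}(\alpha).$$

Apply (3) to the roots, with $\pi_\alpha=|S_\alpha|/n$ and $m=\eta n$. Since $\operatorname{vol}(\alpha)\ge\pi_\alpha n/(4\eta^2)$, some root has $\Psi(\alpha)\le256\eta^6n$.

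Now suppose $\alpha$ has been selected at a level at most $L-2$. For its children $\beta$, put $\pi_\beta=e(S_\alpha,S_\beta)/\operatorname{vol}(\alpha)$, where $e$ counts edges. Properties 1 and 3 give $\sum\pi_\beta\ge1/2-\eta\ge1/4$. Property 2 and convexity give $\|\pi\|\le\eta$. Property 1 for the nodes of $S_\beta$ gives
$$\operatorname{vol}(\beta)\ge\pi_\beta\operatorname{vol}(\alpha)/\eta .$$
By (3) with $m=m(\alpha)$, some child satisfies $\Psi(\beta)\le64\eta^3\Psi(\alpha)$.

We arrive at a type $\alpha$ at level $L-1\ge1$ with $\Psi(\alpha)\le4\cdot64^L\eta^{3L+3}n$. Let $b$ count the nodes whose types are children of $\alpha$. Since $H$ is simple, property 1 gives
$$\operatorname{vol}(\alpha)\le2|S_\alpha|b\le m(\alpha)^2 .$$
Thus $\Psi(\alpha)\ge1$, and $n\ge\eta^{-3L-3}/(4\cdot64^L)$. Rescale and choose $q$ proportional to $1/\varepsilon$.

**Scalar features.** Give the nodes at level $t$ of $B$ the feature $t/L$. Use $\lambda_t(x)=(1-2L|x-t/L|)_+$, replace $\operatorname{ch}(x_v,x_u)$ in layer $l$ by $\lambda_{L-l+1}(x_u)$, and omit $V$. This network has width two and again outputs $1/q$ on $B$.

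In an accepted graph, let $E_t$ be the total degree of the nodes that are good at level $t$. The readout gives $E_0\ge n/2$. Properties 1 and 3 give $E_{t+1}\ge E_t/(2\eta)$ for $t\le L-2$. As above, $E_{L-1}\le(\eta n)^2$. Hence $n\ge(2\eta)^{-(L+1)}$, and rescaling finishes the proof. ∎

### A.6 Proof of Corollary 11

Choose $k$ or $q$ so that the error in Theorem 6 or Theorem 9 is at most $\varepsilon/2$. The law of $H$ does not depend on the network, so
$$\mathbb E\,\big|(h-h^*)(G)-(h-h^*)(H)\big|\le\varepsilon .$$
This gives the upper bounds on the thresholds. Averaging over $G\sim\mu$ gives the risk bound. For the lower bounds, compare the networks of Theorems 7 and 10 with the zero network. ∎

### A.7 Proof of Theorem 12

**Finiteness.** Use $z_v^0$ as the feature in Definition 3. By Lemma 4, every unit network is $(D+1)^L$-Lipschitz in the Wasserstein distance between uniform node distributions under $\mathrm{TD}_L$. The space of trees is totally bounded, since it has finitely many shapes and bounded features. The space of distributions on it is then totally bounded too. So a finite set of graphs approximates every graph in $\mathcal G_D$ within $\varepsilon/2$, for all unit networks at once.

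**An undecidable problem.** A *test* consists of a finite set $S$, a finite set $W$ of nonempty words over $S\cup S^{-1}$, and a function $f:\{0,1\}^W\to[0,1]\cap\mathbb Q$. An *action* is a nonempty finite set $X$ with a permutation for each $s\in S$, written on the right. Define
$$\beta(x)=(\mathbf 1[xw=x])_{w\in W},\qquad \operatorname{val}(X)=\frac1{|X|}\sum_{x\in X}f(\beta(x)).$$
We use the theorem of [16, 17] that the sofic value of a subgroup test cannot be approximated. In this notation: **no algorithm, given a test and a rational $\theta>0$, computes $\sup_X\operatorname{val}(X)$ to within $\theta$.**

It suffices to construct networks with $L=p=1$. Additional layers can copy their input, and additional features can be ignored.

**A base graph of degree 13.** Let $K_0$ be a ladder with $|S|$ squares, with a leaf $*$ attached to a corner $o$. It is triangle-free and has maximum degree 3. Label the edges of a spanning tree by the identity of the free group on $S$. Orient the other edges and label them bijectively by $S$. Reversing an edge inverts its label.

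Let $\ell_s$ be the closed walk at $o$ formed by the edge $s$ and two tree paths. Concatenating these walks and their reversals gives a walk $\ell_w$ with label $w$ that avoids $*$.

Take the strong product of $K_0$ with a long path on $0,1,2,\dots$. In this product, distinct nodes $(y,i)$ and $(y',i')$ are adjacent when $y,y'$ are equal or adjacent and $|i-i'|\le1$. Its degrees are at most 11.

For each $w\in W$, write $\ell_w=(y_0,\dots,y_k)$ and reserve an interval of heights $[i,i+k]$, disjoint from those of the other words. Consider the simple cycle
$$(y_0,i),(y_1,i+1),\dots,(y_k,i+k),(*,i+k),(*,i+k-1),\dots,(*,i).$$
Call its nodes $c_0,\dots,c_r$. Add a new cycle $c'_0,\dots,c'_r$, and join $c_j'$ to $c_j$ and $c_{j+1}$, with indices taken cyclically. Triangulate the new cycle by the zigzag of chords $c'_1c'_r,\ c'_rc'_2,\ c'_2c'_{r-1},\dots$.

The resulting graph $K$ has maximum degree at most 13. We call $c'_0c'_1c'_r$ the *probe* of $w$, with *tip* $c_0'$. All other triangles of $K$ are *rigid*. Distinct probes are nonadjacent, so every rigid triangle has a node that lies on no probe.

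Project $(y,i)$ to $y$, and project $c'_j$ to the image of $c_j$. Every edge other than a chord projects to an edge or a node of $K_0$. It inherits the label of that edge, or the identity. Label each chord by the product along the arc of the new cycle that avoids the tip.

The product around the probe of $w$, starting at its tip, is $w$. The product around a rigid triangle is the identity. For a triangle without chords, this holds because $K_0$ is triangle-free. For a rigid triangle with a chord, it holds because all three nodes lie on the arc.

Let $O=(o,0)$. The *comb* is the tree formed by the column of nodes $(o,i)$ and the edges $c_0c_0'$ for all words. We need the following property.

> (∗∗) Consider the walk from $O$ along the comb to the tip of $w$, around its probe, and back. It can be transformed into the copy of $\ell_w$ at height 0 by inserting or deleting backtracks and by exchanging one side of a rigid triangle with the other two.

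Indeed, the zigzag triangles turn the probe into the new cycle. The triangles between the two cycles turn the new cycle into the old one. Finally, the product of an edge of $K_0$ with an edge of the path is a 4-clique, whose triangles allow us to lower the walk to height 0. This procedure gives a computable bound $R$ on the lengths of all intermediate walks, for all $w\in W$.

**Local rules.** A *color* is a node $b$ of $K$, together with a guess $\beta\in\{0,1\}^W$ if $b$ lies on the comb. We say that a node with this color *lies over* $b$. Such a node *obeys the rules* if:

1. its neighbors lie bijectively over the neighbors of $b$;
2. its guess agrees with those of its neighbors along comb edges;
3. when $b$ is on no probe, its triangle count equals that of $b$;
4. when $b$ is the tip of $w$, its triangle count equals that of $b$ minus $(1-\beta_w)$.

An action $X$ defines a graph $K_X\in\mathcal G_{13}$ on $V(K)\times X$. For each edge $bb'$ with label $g$, join $(b,x)$ to $(b',xg)$. Give each comb node $(b,x)$ the guess $\beta(x)$. Every node of $K_X$ obeys the rules.

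**The network.** Encode the $Q$ colors by the features $1/Q,2/Q,\dots,1$, and put $\gamma=1/(8Q)$. A node of an arbitrary graph has color $c$ if its feature is within $\gamma$ of $c$. Let $\chi_c$ be the piecewise linear bump that equals 1 within $\gamma$ of $c$ and 0 beyond $2\gamma$. Let $\omega$ be the distance to the set of colors. One layer can compute the view
$$Y_v=\Big(x_v,\ t_v,\ \sum_{u\sim v}\big(\omega(x_u),(\chi_c(x_u))_c\big)\Big).$$

Let $\mathcal Y$ be the finite set of views allowed by the rules, with exact color features and an integer triangle count between 0 and $D^2$. Call $v$ *good* if $\operatorname{dist}(Y_v,\mathcal Y)<\gamma$, and *bad* otherwise. As in (∗), a good node and all its neighbors have colors, and the node obeys the rules.

For $\tau\in[0,1]$, define
$$
z_v^1=\sum_\beta\chi_{(O,\beta)}(x_v)\big(f(\beta)-\tau\big)-(D^{R+3}+1)\min\{1,\operatorname{dist}(Y_v,\mathcal Y)/\gamma\}.
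$$
Let $h_\tau$ be the mean of these values, clipped to $[0,1]$. By Appendix A.1, we can compute from the test a rational $\rho>0$ such that $\rho h_\tau$ is a unit network for every $\tau$. By construction,
$$h_\tau(K_X)=(\operatorname{val}(X)-\tau)_+/|V(K)|.\tag{4}$$

**Recovering an action.** We claim that if $H\in\mathcal G_D$ and $h_\tau(H)>0$, then some action on at most $|V(H)|$ points has value greater than $\tau$.

Let $X$ be the set of good nodes over $O$, with guesses $\hat\beta(x)$, and let $n_{\rm bad}$ count the bad nodes. Since $h_\tau(H)>0$,
$$\sum_{x\in X}\big(f(\hat\beta(x))-\tau\big)>D^{R+3}n_{\rm bad}.\tag{5}$$
In particular, $X$ is nonempty.

By rule 1, walks of $K$ lift uniquely to $H$ as long as they visit only good nodes. For $x\in X$, let $xs$ be the endpoint of the lift of $\ell_s$ at height 0, provided that all nodes of this lift are good. Reversing the walk shows that this partial map is injective. Extend it arbitrarily to a permutation of $X$.

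Suppose all nodes within distance $R+2$ of $x$ are good. At a good node with good neighbors, triangles project injectively to triangles of $K$. If that node lies over no probe, rule 3 therefore forces every triangle at its image to lift to a triangle. Each rigid triangle has a node on no probe, so rigid triangles lift to triangles at all nodes within distance $R$ of $x$.

By rules 2 and 4, the probe of $w$ reached from $x$ along the comb then closes exactly when $\hat\beta(x)_w=1$. The moves in (∗∗) preserve the endpoint of the lifted walk. So the probe also closes exactly when $xw=x$. Hence $\hat\beta(x)=\beta(x)$.

At most $D^{R+3}n_{\rm bad}$ points of $X$ are within distance $R+2$ of a bad node. Correcting their guesses lowers the sum in (5) by at most this amount. Thus $\operatorname{val}(X)>\tau$, proving the claim.

**Conclusion.** Suppose $N_\triangle(1/k)\le F(k)$ for a computable $F$. Given a test and $\theta$, compute an integer $k>2|V(K)|/(\rho\theta)$. Search all actions on at most $\max\{1,F(k)\}$ points and output the largest value.

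Let $v^*=\sup_X\operatorname{val}(X)$. If $v^*\le\theta$, the output is within $\theta$ of $v^*$. Otherwise, put $\tau=v^*-\theta$. By (4), the unit network $\rho h_\tau$ exceeds $1/k$ on some $K_X$. By Definition 2, it differs from the zero network on some graph in $\mathcal G_D$ with at most $F(k)$ nodes. The claim shows that the search finds a value greater than $v^*-\theta$.

The algorithm therefore approximates $v^*$ to within $\theta$, contradicting [16, 17]. ∎
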